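# Asymptotic Normality of Smooth Monotone Frontier Estimators: Necessary and Sufficient Conditions for Log-Concave Kernels in the Weibull Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a monotone support boundary, at a fixed input level, by a kernel-smoothed conditional quantile of order $\alpha_n\to1$. Daouia, Gardes and Girard (2009) obtained a Gaussian limit under a von Mises condition, when $n(1-\alpha_n)\to\infty$ and the bandwidth is negligible compared with the standard error. For log-concave kernels, and for distributions in the Weibull domain of attraction with a local symmetry property, we characterize all deterministic sequences of orders $\alpha_n\to1$ and bandwidths $h_n\to0$ that give a Gaussian limit. They include sequences with $n(1-\alpha_n)\to0$. The symmetry property is strictly weaker than the von Mises condition. It is necessary for the characterization to hold at all bandwidths, and can be dropped when the bandwidth is at least of the order of the distance between the partial and full frontiers. We also give confidence intervals for the smoothed partial frontier and, for compactly supported kernels under further smoothness of the distribution or of the kernel, Berry–Esseen bounds.

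**Key words:** Berry–Esseen bound; Conditional extremes; Log-concave kernel; Monotone frontier; Smoothed quantile.

## 1 Introduction

Our subject is the upper boundary of the support of a random vector $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$, estimated from independent copies $(X_i,Y_i)$, $i=1,\dots,n$. In efficiency analysis, $X$ lists the inputs of a firm, $Y$ is its output, and the boundary gives the largest attainable output. Let $F_X(x)=\mathbb P(X\le x)>0$ and $F(y|x)=\mathbb P(Y\le y\mid X\le x)$. The partial frontier of order $\alpha$ of Aragon, Daouia and Thomas-Agnan (2005) is
$$q_\alpha(x)=\inf\{y\ge0\mid F(y|x)\ge\alpha\},$$
and $\varphi(x)=q_1(x)$ is the full monotone frontier of Cazals, Florens and Simar (2002).

The free disposal hull (FDH) estimator $\max\{Y_i\mid X_i\le x\}$ of $\varphi(x)$ rests on a single observation, which has led to the use of high sample quantiles instead. Martins-Filho and Yao (2008) introduced, for fixed $\alpha$, the smooth version
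$$\hat q_\alpha(x)=\inf\{y\ge0\mid\hat F(y|x)\ge\alpha\},\qquad \hat F(y|x)=\frac1N\sum_{i=1}^n\mathbb 1(X_i\le x)H\Big(\frac{y-Y_i}h\Big).\tag{1.1}$$
Here $N=\sum_i\mathbb 1(X_i\le x)$, $h=h_n>0$ is a bandwidth and $H$ is the distribution function of a density kernel $K$. We set $\hat q_\alpha(x)=0$ if $N=0$. For $\alpha_n\to1$, write
$$n_x=nF_X(x),\quad k_n=n_x(1-\alpha_n),\quad d_n=\varphi(x)-q_{\alpha_n}(x),\quad a_n=\varphi(x)-q_{1-1/n_x}(x).$$
Thus $a_n$ is the scale of the FDH error.

The result closest to ours is Theorem 1 of Daouia, Gardes and Girard (2009). For a compactly supported kernel, and under a von Mises condition with tail index $\gamma(x)=-1/\rho<0$, it states that
$$\sigma_{n,0}^{-1}\big(\hat q_{\alpha_n}(x)-\varphi(x)+d_n\big)\xrightarrow{d}N(0,1),\qquad\sigma_{n,0}=\frac{d_n}{\rho\sqrt{k_n}},\tag{1.2}$$
provided that
$$k_n\to\infty\quad\text{and}\quad h=o(d_nk_n^{-1/2}).\tag{1.3}$$
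Daouia, Florens and Simar (2010) treat the unsmoothed quantile when the density is regularly varying, and construct Gaussian estimators centered at $\varphi(x)$ under second-order conditions. Daouia, Gardes and Girard (2012) transfer properties of extreme order statistics to smoothed quantiles of a transformed variable. For a fixed order, necessary and sufficient conditions for the normality of smoothed quantiles go back to Ralescu and Sun (1993).

With a compactly supported kernel, the smoothed and sample quantiles differ by $O(h)$. Condition (1.3) therefore confines the theory to bandwidths at which smoothing has no first-order effect. To our knowledge, the range of validity of the Gaussian approximation has not been determined. We work at a fixed $x$, in the Weibull domain of attraction, with deterministic $\alpha_n\to1$ and $h\to0$, and improve on (1.2) in four directions.

i) For log-concave kernels, and under a local symmetry property of $F(\cdot|x)$, Theorem 1 replaces (1.3) by a necessary and sufficient condition. For the Epanechnikov kernel it reads $k_n(1+h/a_n)^2\to\infty$. No rate is imposed on $h$, and $k_n$ may tend to zero. Corollary 1 computes the bias and the variance, and contains (1.2).

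ii) The symmetry property is strictly weaker than the von Mises condition, and Theorem 3 shows that it is necessary for normality to hold throughout the range (1.3). When $K$ is log-concave and $\liminf h/d_n>0$, it is not needed, and $F(\cdot|x)$ may even be discrete.

iii) For centered, compactly supported log-concave kernels, and under the smoothness condition (2.2) below, Corollary 2 shows that when $k_n\to\infty$ the statement (1.2) holds exactly when $h=o(d_nk_n^{-1/4})$.

iv) Theorem 2 bounds the error of the Gaussian approximation for compactly supported kernels, when either the distribution or the kernel is smooth enough. Corollary 3 gives intervals for the smoothed partial frontier without estimating the tail index.

Subsection 2.1 states the assumptions, Subsection 2.2 illustrates them, and Subsection 2.3 contains the results. All proofs are in the Appendix.

## 2 Main results

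### 2.1 Assumptions

Throughout, $x$ is fixed, $\varphi(x)<\infty$, the kernel does not depend on $n$, and $\alpha_n\in(0,1)$ and $h=h_n$ are deterministic. In asymptotic statements, $\alpha_n\to1$ and $h\to0$. Let $D$ have the law of $\varphi(x)-Y$ given $X\le x$, and let $G(u)=\mathbb P(D\le u)$. Let $U,U'$ be independent with density $K$, and put $\bar H=1-H$. By convention, $y_+^a=0$ for $y\le0$ and any real $a$.

**Assumption 1.** *For some $\rho>0$ and all $v>0$, $G(uv)/G(u)\to v^\rho$ as $u\downarrow0$.*

This says that $F(\cdot|x)$ belongs to the Weibull domain of attraction with index $-1/\rho$.

**Assumption 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for $0<u\le\delta$ and $0<v\le\delta u$,*
$$|G(u+v)-2G(u)+G(u-v)|\le\varepsilon\{G(u+v)-G(u-v)\}.$$

In words, two short adjacent intervals of equal length near the frontier carry nearly equal masses. This is a boundary version of the symmetry condition of quasiconformal analysis (Gardiner and Sullivan 1992).

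**Assumption 3.** *Either $K$ is log-concave, or $K$ has bounded support and $h=o(d_n)$.*

The first alternative covers the Gaussian, logistic and Laplace kernels. It also covers
$$K_\nu(u)\propto(1-u^2)_+^{\nu-1},\qquad\nu\ge1,$$
where $\nu=1,2,3,4$ give the uniform, Epanechnikov, biweight and triweight kernels. The second alternative covers all kernels and bandwidths allowed in (1.2).

**Remark 1.** The von Mises condition requires $G$ to have a density near $0$ with
$$uG'(u)/G(u)\to\rho\quad\text{as }u\downarrow0.\tag{2.1}$$
It implies Assumption 1. It also gives $G'(u')/G'(u)\to1$ as $u\downarrow0$ and $u'/u\to1$, and hence Assumption 2. For two refinements we use a condition which, by Karamata's theorem, implies (2.1):
$$G\text{ is }C^2\text{ on some }(0,u_0),\quad\text{and}\quad uG''(u)/G'(u)\to\rho-1>0\quad\text{as }u\downarrow0.\tag{2.2}$$

### 2.2 Examples

The first example comes from the frontier literature. The other two fall outside (2.1).

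**Example 1.** If $(X,Y)$ is uniform on $\{0\le y\le x\le1\}$, then $G(u)=u^2/x^2$ near $0$. In the Cobb–Douglas example of Daouia, Gardes and Girard (2009), $G(u)=u^2\{3\varphi(x)-2u\}/\varphi^3(x)$. Both satisfy (2.2) with $\rho=2$.

**Example 2.** Let $G'(u)=|2^ju-3/2|^{-1/j}$ on $(2^{-j},2^{1-j}]$ for large $j$. Then $G(u)\sim u$, and (2.1) fails because $G'$ is unbounded. Assumption 2 holds: $G'=1+o(1)$ near the points $2^{-j}$, and $\int_a^{a+1}|y|^{-1/j}dy\big/\int_{a-1}^a|y|^{-1/j}dy\to1$ uniformly in $a\in\mathbb R$.

**Example 3.** The discrete law $G(u)=\lceil1/u\rceil^{-2}$, $0<u\le1$, satisfies Assumption 1 with $\rho=2$. Its atoms violate Assumption 2.

### 2.3 Asymptotic distributions

#### 2.3.1 Estimation of the smoothed partial frontier for fixed $n$.

Define the population counterparts of (1.1) by
$$F_h(y|x)=\mathbb E\Big[H\Big(\frac{y-Y}h\Big)\,\Big|\,X\le x\Big],\qquad q_{\alpha,h}(x)=\inf\{y\in\mathbb R\mid F_h(y|x)\ge\alpha\},$$
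and put
$$b_n=q_{\alpha_n,h}(x)-\varphi(x),\qquad s_n^2=\frac1{n_x}\operatorname{var}\Big[H\Big(\frac{q_{\alpha_n,h}(x)-Y}h\Big)\,\Big|\,X\le x\Big].$$
Our first bound needs no regularity of $F(\cdot|x)$. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Let $\alpha_n\in[1/2,1)$ and $s_n>0$. Suppose that $K$ is log-concave or that $\bar H(b_n/h)=1$. Then, for a universal constant $C_0$,*
$$\sup_{y\ge0}\Big|\mathbb P(\hat q_{\alpha_n}(x)\le y)-\Phi\Big(\frac{F_h(y|x)-\alpha_n}{s_n}\Big)\Big|\le C_0\frac{\bar H(b_n/h)}{n_xs_n}.$$

Applying the Berry–Esseen inequality after inverting the quantile is a classical device (Reiss 1974). The point here is the factor $\bar H(b_n/h)$, which may be very small.

#### 2.3.2 Estimation of the full frontier by $\hat q_{\alpha_n}(x)$ when $\alpha_n\to1$.

Define a scale and an effective number of observations by
$$\sigma_n=q_{\alpha_n,h}(x)-q_{\alpha_n-s_n,h}(x),\qquad m_n=\frac{k_n}{\bar H(b_n/h)}\ \ge k_n.$$
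We call $\hat q_{\alpha_n}(x)$ *asymptotically normal* if it converges in distribution to $N(0,1)$ after some deterministic centering and positive scaling.

**Theorem 1.** *Under Assumptions 1 and 3, consider the statements*

*(a) $\hat q_{\alpha_n}(x)$ is asymptotically normal;*

*(b) $\sigma_n^{-1}(\hat q_{\alpha_n}(x)-\varphi(x)-b_n)\xrightarrow{d}N(0,1)$;*

*(c) $m_n\to\infty$.*

*Then (a) and (b) are equivalent and imply (c). If Assumption 2 holds, or if $\liminf h/d_n>0$, all three are equivalent. When $K$ is log-concave, (c) is equivalent to*
$$k_n+\frac h{a_n}\,\psi\big(\min(k_n,1/2)\big)\to\infty,\qquad\text{where }\psi(v)=\bar H^{-1}(v/2)-\bar H^{-1}(v).\tag{2.3}$$

**Remark 2.** On $(0,1/2]$, $\psi(v)$ is of exact order $1$ for the logistic and Laplace kernels, $\{\log(1/v)\}^{-1/2}$ for the Gaussian kernel, and $v^{1/\nu}$ for $K_\nu$. For $K_\nu$, condition (2.3) is therefore
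$$n(1-\alpha_n)(1+h/a_n)^\nu\to\infty.$$
Take the Epanechnikov kernel with $h=n^{-1/5}$ and $\alpha_n=1-n^{-\zeta}$. In Example 1, no $\zeta>0$ satisfies (1.3), whereas asymptotic normality holds exactly for $0<\zeta<8/5$. In the discrete Example 3 it holds for $2/5\le\zeta<8/5$.

Normality can occur with $k_n\to0$ because many observations then contribute small terms to $1-\hat F$. The high order moment estimators of Girard, Guillou and Stupfler (2012) rely on a similar averaging.

The normalization can be made explicit.

**Corollary 1.** *Under Assumption 1, statement (b) holds in each of the following cases.*

*(i) Condition (2.1) holds, $K$ has bounded support, $h=o(d_n)$ and $k_n\to\infty$. Then*
$$b_n=-d_n+h\,\mathbb EU+o(h),\qquad\sigma_n\sim\sigma_{n,0}.$$

*(ii) $K$ is log-concave, $h/d_n\to\lambda\in(0,\infty)$ and $k_n\to\infty$. If $\tau$ solves $\mathbb E(\tau+\lambda U)_+^\rho=1$, then*
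$$\frac{b_n}{d_n}\to-\tau,\qquad\frac{\sigma_n^2}{\sigma_{n,0}^2}\to\frac{\mathbb E(\tau+\lambda\min(U,U'))_+^\rho}{\{\mathbb E(\tau+\lambda U)_+^{\rho-1}\}^2}.$$

*(iii) $K=K_\nu$, $h/d_n\to\infty$ and $m_n\to\infty$. Put $J_a=\Gamma(a+1)\Gamma(\rho+1)/\Gamma(a+\rho+1)$. Then $b_n=h-\tau_n$, where $0<\tau_n=o(h)$ and*
$$J_\nu\,G(\tau_n)\bar H(1-\tau_n/h)\sim1-\alpha_n,\qquad\sigma_n\sim\frac{\tau_n}{\rho+\nu}\Big(\frac{J_{2\nu}}{J_\nu m_n}\Big)^{1/2}.$$

**Remark 3.** Under (1.3), part (i) reduces to (1.2). Part (ii) exhibits a first-order effect of smoothing. For $\rho=2$, the uniform kernel and $\lambda=\sqrt6$, one finds $\tau=0$ and a variance ratio of $2/3$. The leading bias vanishes and the variance falls by a third. This bandwidth involves the unknown $d_n$, and we do not claim a feasible bias correction for $\varphi(x)$.

The next result gives the exact range in which the original centering and scaling can be kept.

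**Corollary 2.** *Suppose that (2.2) holds, that $K$ is log-concave with bounded support and mean zero, and that $k_n\to\infty$. Then (1.2) holds if and only if $h=o(d_nk_n^{-1/4})$.*

Intervals for $q_{\alpha_n,h}(x)$ follow from the inversion idea of Woodruff (1952). They do not require Assumption 2. Let
$$\hat s_n^2=\frac1{N^2}\sum_{i=1}^n\mathbb 1(X_i\le x)\Big\{H\Big(\frac{\hat q_{\alpha_n}(x)-Y_i}h\Big)-\alpha_n\Big\}^2.$$

**Corollary 3.** *Under Assumptions 1 and 3, if $m_n\to\infty$, then $\hat s_n/s_n\xrightarrow{p}1$. For every $z>0$, the orders $\alpha_n\pm z\hat s_n$ lie in $(0,1)$ with probability tending to one, and*
$$\mathbb P\big(\hat q_{\alpha_n-z\hat s_n}(x)\le q_{\alpha_n,h}(x)<\hat q_{\alpha_n+z\hat s_n}(x)\big)\to2\Phi(z)-1.$$

#### 2.3.3 Accuracy of the approximation when $m_n\to\infty$.

**Theorem 2.** *Let Assumptions 1 and 3 hold and $m_n\to\infty$. Suppose that either*

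*(i) condition (2.2) holds and $K$ has bounded support, or*

*(ii) $K=K_\nu$ with $\nu\ge2$, and $\liminf h/d_n>0$.*

*Then*
$$\sup_{z\in\mathbb R}\big|\mathbb P\{\sigma_n^{-1}(\hat q_{\alpha_n}(x)-\varphi(x)-b_n)\le z\}-\Phi(z)\big|=O(m_n^{-1/2}).$$
*For every $G$ and $K$ as in (i), this order is attained by some sequences $(\alpha_n,h_n)$.*

In case (ii), nothing is required of the distribution beyond the domain of attraction condition.

#### 2.3.4 Failure of normality when the assumptions are relaxed.

**Theorem 3.** *(i) Let Assumption 1 hold, and let $K$ be log-concave or have bounded support. Then $\hat q_{\alpha_n}(x)$ is asymptotically normal for all sequences satisfying (1.3) if and only if Assumption 2 holds.*

*(ii) Let Assumption 1 hold and let $K$ have bounded support. If $k_n\to\infty$ and $\liminf h/d_n=0$, there is a distribution function $\tilde G$, equivalent to $G$ at $0$, under which $\hat q_{\alpha_n}(x)$ is not asymptotically normal.*

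*(iii) Let $G(u)=u$ on $[0,1]$. There are a compactly supported kernel and sequences with $k_n\to\infty$ for which $\hat q_{\alpha_n}(x)$ is not asymptotically normal.*

Thus Assumption 2 is the exact substitute for the von Mises condition. For compactly supported kernels, the bandwidth range in which it can be dropped cannot be enlarged. Finally, some condition on the shape of $K$ is needed to cover all bandwidths. For order statistics, the link between limit laws and the local shape of the distribution function, on which (i) and (ii) draw, is classical; see Balkema and de Haan (1978).

## Appendix: proofs and lemmas

We often omit $x$ and $n$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\asymp$ denotes two-sided bounds with such constants. Set
$$\beta=1-\alpha_n,\quad L(u)=\bar H(-u/h),\quad M(u)=\mathbb EL(u-D)=\mathbb EG(u+hU)=1-F_h(\varphi-u|x),$$
$$t=-b_n,\quad B=L(t),\quad S^2=\operatorname{var}L(t-D),\quad\hat t=\varphi-\hat q_{\alpha_n}.$$
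The functions $L$ and $M$ are continuous distribution functions. Moreover,
$$M(t)=\beta\le B,\quad s=S/\sqrt{n_x},\quad M(t+\sigma)=\beta+s,\quad m=n_x\beta/B.$$
Given $N$, the values $D_1,\dots,D_N$ of $\varphi-Y_i$ for which $X_i\le x$ are independent copies of $D$. With $\Sigma(u)=\sum_{i\le N}L(u-D_i)$, definition (1.1) gives
$$\{\hat t<u\}=\{\Sigma(u)>N\beta\},\qquad u\le\varphi.\tag{A.1}$$

**Proof of Proposition 1.** Put $\epsilon=B/(\sqrt{n_x}S)=B/(n_xs)$. Since $0\le L(t-D)\le B$, we have $S^2\le B\beta\le B^2$. Hence
$$Bs=\epsilon S^2,\qquad s\le\epsilon\beta,\qquad s\le\epsilon S.$$
For $u\in\mathbb R$, let $z=(M(u)-\beta)/s$ and $\Pi(u)=\mathbb P(\Sigma(u)>N\beta)$. By (A.1), it suffices to prove $|\Pi(u)-\Phi(z)|\le C\epsilon$ with $C$ universal.

If $K$ is log-concave, so is $L$. Then $L(u-D)L(t)\ge L(t-D)L(u)$ for $u\ge t$, and taking expectations gives
$$L(u)\le BM(u)/\beta,\qquad u\ge t.\tag{A.2}$$
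This is also true, trivially, if $B=1$.

Suppose first that $|z|\le1/(10\epsilon)$. By (A.2), $0\le L(u-D)\le1.1B$. The difference $L(u-D)-L(t-D)$ has constant sign, so its absolute mean is $|z|s$. Therefore
$$\big|\mathbb E\{L(u-D)-\beta\}^2-S^2\big|\le2.1B|z|s=2.1\epsilon|z|S^2.$$
Now $\Sigma(u)-N\beta$ is the sum of the $n$ i.i.d. variables $Z_i=\mathbb 1(X_i\le x)\{L(u-\varphi+Y_i)-\beta\}$. They satisfy $\mathbb EZ_i=F_X(x)zs$ and $|Z_i-\mathbb EZ_i|\le1.1B$. Also $\operatorname{var}Z_i=F_X(x)S^2v^2$, where $v>0$ and
$$|v^2-1|\le2.1\epsilon|z|+\epsilon^2z^2\le3\epsilon|z|\le0.3.$$
The Berry–Esseen inequality gives $|\Pi(u)-\Phi(z/v)|\le C\epsilon$. The mean value theorem gives $|\Phi(z/v)-\Phi(z)|\le C\epsilon z^2e^{-z^2/3}\le C\epsilon$.

The values $z=\pm1/(10\epsilon)$ are attained, because $M$ is continuous and $[0.9\beta,1.1\beta]\subset(0,1)$. Since $\Phi(-1/(10\epsilon))\le C\epsilon$, monotonicity extends the bound to all $u$. $\square$

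We next record standard consequences of Assumption 1 (Bingham, Goldie and Teugels 1987, Chapter 1). We have $G(0)=0$, $\varphi>0$, $G(d)\sim\beta$ and $n_xG(a_n)\to1$. Since $G(2u)/G(u)$ is bounded on $(0,\infty)$, there is $A>0$ such that, for all $u,v>0$ and each fixed $c>0$,
$$G(uv)\le C(1+v)^AG(u),\qquad\mathbb Ee^{-cD/u}=c\int_0^\infty e^{-cv}G(uv)\,dv\le CG(u).\tag{A.3}$$
If $u_n\to0$, the measures $e^{-cv}\,dG(u_nv)/G(u_n)$ therefore converge weakly to $e^{-cv}\rho v^{\rho-1}dv$. Suppose that $|f_n(v)|\le Ce^{-cv}$ on $[0,\infty)$ and that, for almost every $v>0$, $f_n(v_n)\to f(v)$ whenever $v_n\to v$. The extended continuous mapping theorem then yields
$$\frac{\mathbb Ef_n(D/u_n)}{G(u_n)}\to\int_0^\infty f(v)\rho v^{\rho-1}dv.\tag{A.4}$$

The proof of Theorem 1 rests on three lemmas. Recall that a log-concave density satisfies $K(y)\le Ce^{-c|y|}$. The concavity used in the first lemma is well known (Bobkov 1996).

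**Lemma 1.** *Let $K$ be log-concave and $I=K\circ\bar H^{-1}$. On $(0,1)$, $I(v)/v$ is nonincreasing, $\psi$ is nondecreasing and $\psi(v)\le v/I(v)$. For $0<v\le v'\le1/2$,*
$$I(v)\le2I(v'),\qquad\psi(v')\le2(v'/v)\psi(v).$$

*Proof.* The derivative $I'=-(K'/K)\circ\bar H^{-1}$ is nonincreasing, so $I$ is positive and concave on $(0,1)$. Hence $I(v)/v$ is nonincreasing and $I(v)/(1-v)$ is nondecreasing. This proves the assertions on $I$. Those on $\psi$ follow from $\psi(v)=\int_{1/2}^1v\,du/I(uv)$. $\square$

All bandwidths will be handled through one local scale. Choose $r>0$ with $L(t-r)=B/2$, and put
$$w_n(v)=\frac{L(t-rv)}B,\qquad\kappa_n(v)=\frac r{hB}K\Big(\frac{rv-t}h\Big),\qquad G_n(v)=\frac{G(rv)}{G(r)}.$$
Then $w_n(v)=\int_v^\infty\kappa_n$, $w_n(0)=1$ and $w_n(1)=1/2$. For log-concave $K$,
$$r=h\psi(B)\ \text{ if }B<1,\qquad r\ge h\psi(\min(B,1/2))\ \text{ in all cases}.\tag{A.5}$$

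**Lemma 2.** *Under Assumptions 1 and 3, the following hold for large $n$.*

*(i) If $h/d\to\lambda\in[0,\infty)$, then $t/d\to\tau$, where $\mathbb E(\tau+\lambda U)_+^\rho=1$, and $S^2/\beta\to\mathbb E(\tau+\lambda\min(U,U'))_+^\rho$. If $\lambda=0$, then $t\sim r\sim d$, $S^2\sim\beta$ and $B\to1$, with $B=1$ when $K$ has bounded support.*

*(ii) $w_n(v)\le4\cdot2^{-v}$ for all $v\in\mathbb R$.*

*(iii) $r\to0$, $\limsup t\le0$, $\beta\asymp BG(r)$, $S^2\asymp B\beta$ and $\beta^2=o(S^2)$. Consequently $m\asymp n_xG(r)$ and $s\asymp\beta m^{-1/2}$.*

*(iv) If $\liminf h/d>0$, then $\kappa_n(v)\le Ce^{-cv}$ for $v\ge-1$.*

*Proof.* (i) By (A.3) and dominated convergence, $M(zd)/\beta\to\mathbb E(z+\lambda U)_+^\rho$. The limit is continuous, and strictly increasing where positive, so $t/d\to\tau$. The identity $\mathbb EL^2(t-D)=\mathbb EG(t+h\min(U,U'))$ gives the limit of $S^2/\beta$. If $\lambda=0$, then $\tau=1$ and $t/h\to\infty$, which gives the claims on $B$. Finally, $\bar H((r-t)/h)=B/2\to1/2$ shows that $r-t=O(h)$.

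(ii) If $w_n$ is log-concave, then $w_n(v)\le2^{-v}$ outside $[0,1]$ and $w_n\le1$ inside. Under the other alternative of Assumption 3, part (i) shows that $w_n\le1$ and that $w_n$ vanishes on $[2,\infty)$.

(iii) We have $w_n\ge1/2$ on $[0,1]$. With (ii) and (A.3), this gives $\mathbb EL^j(t-D)\asymp B^jG(r)$ for $j=1,2$. If $B\ge1/2$, then $G(r)\le C\beta$. If $B<1/2$, the kernel is log-concave and $r\le h\psi(1/2)$. Hence $r\to0$, so $\beta^2=o(B^2G(r))$ and the estimates on $S^2$ follow. Since $\liminf M(u)>0$ for each fixed $u>0$, we also have $\limsup t\le0$.

(iv) Here $K$ is log-concave. If $B>1/4$, then $G(r)\le C\beta$, so $r=O(d)=O(h)$ and $\kappa_n\le C$. If $B\le1/4$ and $v\ge-1$, then $Bw_n(v)\le2B\le1/2$, and Lemma 1 gives
$$\kappa_n(v)\le\frac{\psi(B)}B\,2I(2B)\le4.$$
To obtain the decay, note that $\int_0^1\kappa_n=1/2$ and $\int_3^4\kappa_n\le w_n(3)\le1/8$. There are thus $v_1\in[0,1]$ and $v_2\in[3,4]$ with $\kappa_n(v_1)\ge1/2$ and $\kappa_n(v_2)\le1/8$. Log-concavity yields $\kappa_n(v)\le4^{-(v-4)/4}$ for $v\ge4$. $\square$

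Define the nondecreasing function $\Theta_n(z)=\{M(t+z\sigma)-\beta\}/s$, so that $\Theta_n(0)=0$ and $\Theta_n(1)=1$. Under Assumptions 1 and 3, Proposition 1 and Lemma 2 give
$$\sup_{z\in\mathbb R}\big|\mathbb P(\hat t<t+z\sigma)-\Phi(\Theta_n(z))\big|\le Cm^{-1/2}.\tag{A.6}$$
The range $t+z\sigma>\varphi$ is included because there the probability equals one and, for large $n$, $\Theta_n(z)\ge\beta/s\ge c\sqrt m$.

It remains to study $\Theta_n$. Put
$$M_n(z)=\frac{M(t+rz)}{BG(r)}=\int G_n(v+z)\kappa_n(v)\,dv,\qquad\dot M_n(z)=\int\kappa_n(u-z)\,dG_n(u).$$
By Fubini's theorem, $M_n$ is absolutely continuous with density $\dot M_n$. With $\theta=\sigma/r$,
$$\Theta_n(z)=\frac{M_n(\theta z)-M_n(0)}{e_n},\qquad e_n=M_n(\theta)-M_n(0)=\frac s{BG(r)}\asymp m^{-1/2}.\tag{A.7}$$

**Lemma 3.** *Let Assumptions 1 and 3 hold and $m\to\infty$. Then $\Theta_n(z)\to z$ for all $z$ in each of the following cases:*

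*(i) $\liminf h/d>0$;*

*(ii) $h/d\to0$ and (2.1) holds;*

*(iii) $h/d\to0$ and Assumption 2 holds.*

*In cases (i) and (ii), $\dot M_n(0)\asymp1$ and $\theta\sim e_n/\dot M_n(0)$, that is,*
$$\sigma\sim sh\big/\mathbb EK((D-t)/h).\tag{A.8}$$
*In case (ii), $\dot M_n(0)\to\rho$.*

*Proof.* (i) It suffices to find, within any subsequence, a further one along which the claims hold. The functions $\kappa_n$ are unimodal and uniformly bounded on $[-1,\infty)$. By Helly's theorem, we may assume that there is a function $\kappa$ with $\kappa_n(v_n)\to\kappa(v)$ whenever $v_n\to v$, for all but countably many $v>-1$. Bounded convergence gives $\int_0^1\kappa=1/2$. By Lemma 2(iv) and (A.4),
$$\dot M_n(z_n)\to J:=\int_0^\infty\kappa(v)\rho v^{\rho-1}dv\in(0,\infty)\quad\text{for every }z_n\to0.$$
Thus $M_n(z_n)-M_n(0)=(J+o(1))z_n$ whenever $z_n\to0$. Taking $z_n=2e_n/J$ shows that $\theta\le2e_n/J\to0$. Then $\theta\sim e_n/J$, and (A.7) gives $\Theta_n(z)\to z$.

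For the other two cases, put $\eta=h/r\to0$. Write $M_n=M_n^{\rm in}+M_n^{\rm out}$, by restricting $\kappa_n$ to $[1/2,3/2]$ and to its complement. If $K$ has bounded support, $M_n^{\rm out}=0$ for large $n$. Otherwise, since $t/r\to1$,
$$\kappa_n(v)\le C\eta^{-1}e^{-c|v-1|/\eta}\le C\eta^2e^{-|v|},\qquad|v-1|>1/2.$$
By (A.3), the density of $M_n^{\rm out}$ then satisfies
$$0\le\dot M_n^{\rm out}(z)\le C\eta^2,\qquad|z|\le1/4.\tag{A.9}$$

(ii) Under (2.1), $G_n'(u)\to\rho u^{\rho-1}$ uniformly on $[1/4,2]$. The measure $\kappa_n(v)dv$ converges weakly to the unit mass at $1$. With (A.9), this gives $\dot M_n(z_n)\to\rho$ for every $z_n\to0$, and we conclude as in (i).

(iii) We first show that
$$\dot M_n(z)\ge c\eta,\qquad|z|\le1/4,\quad\text{when $K$ is log-concave}.\tag{A.10}$$
Apply Assumption 2 with $\varepsilon=1/2$. There is $l_0>0$ such that, for large $n$, $u\in[1/2,3/2]$ and $0<l\le l_0$,
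$$G_n(u+l)-G_n(u)\ge\tfrac14\{G_n(u+2l)-G_n(u)\}.$$
Also $G_n(u+l_0)-G_n(u)\ge c$, since $G_n(u)\to u^\rho$ locally uniformly. Iterating gives $G_n(u+l)-G_n(u)\ge cl^2$. Now $K$ is bounded below on some interval. Hence $\kappa_n(\cdot-z)\ge c/\eta$ on an interval of length $c\eta$ with left endpoint in $[1/2,3/2]$. This proves (A.10).

Let $z_n\to0$ and $0<l_n\to0$. Apply Assumption 2 under the integral defining $M_n^{\rm in}$. If $M_n^{\rm out}$ is not zero, bound its increments by (A.9) and (A.10). We obtain
$$|M_n(z_n+l_n)-2M_n(z_n)+M_n(z_n-l_n)|\le o(1)\{M_n(z_n+l_n)-M_n(z_n-l_n)\}.\tag{A.11}$$
By the proof of Lemma 2(i), $M_n(z)\to(1+z)_+^\rho$. Since $e_n\to0$, it follows that $\theta\to0$. Fix an integer $Q\ge1$, and let $\Delta_j=\Theta_n((j+1)/Q)-\Theta_n(j/Q)\ge0$. By (A.11), $|\Delta_j-\Delta_{j-1}|\le o(1)(\Delta_j+\Delta_{j-1})$ for each fixed $j\in\mathbb Z$. As $\Delta_0+\dots+\Delta_{Q-1}=1$, every $\Delta_j$ tends to $1/Q$. So $\Theta_n(z)\to z$ for rational $z$, and for all $z$ by monotonicity. $\square$

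**Proof of Theorem 1.** *Step 1: (a) implies (c).* Suppose that $m$ is bounded along a subsequence, to which we restrict attention. By Lemma 2(iii), $n_xG(r)\le C$. Hence $\xi=a_n/r\ge c_0>0$, and (A.3) gives $m\ge c(1+\xi)^{-A}$. Put $T_n=(\hat t-t)/a_n$ and fix $z\ge1$. Since $\limsup t\le0$, (A.1) applies at $t\pm za_n$ for large $n$. With probability tending to one, $n_x/2\le N\le2n_x$, and then $mB/2\le N\beta\le2mB$. We derive three bounds, conditioning on such a value of $N$.

First, let $W=\sum_{i\le N}2^{-D_i/r}$. By (A.3), $\mathbb E(e^W|N)\le\exp(2N\,\mathbb E2^{-D/r})\le C$. Lemma 2(ii) gives $\Sigma(t-za_n)\le4B2^{-z\xi}W$. Thus $T_n<-z$ implies
$$W>m2^{z\xi}/8\ge c(1+\xi)^{-A}2^{\xi/2}2^{z\xi/2}\ge c\,2^{c_0z/2}.$$
By Markov's inequality, with constants free of $z$,
$$\limsup\mathbb P(T_n<-z)\le C\exp(-c\,2^{c_0z/2}).\tag{A.12}$$

Second, $\Sigma(t+za_n)\ge B\,\#\{i:D_i\le za_n\}$. So $T_n\ge z$ forces this count to be at most $2m\le C$. Unconditionally, the count converges to a Poisson variable with mean $z^\rho$. Together with (A.12), this shows that $(T_n)$ is tight.

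Third, let $R\ge2z$. On $\{D>Ra_n\}$ we have $D-za_n\ge(Ra_n+D)/4$. Hence
$$\mathbb E[L(t+za_n-D);D>Ra_n]\le4B\,2^{-R\xi/4}\,\mathbb E2^{-D/(4r)}\le C\beta\,2^{-c_0R/4}.$$
Fix $R$ so that the last bound is at most $\beta/4$. The event that all $D_i$ exceed $Ra_n$ has probability at least $e^{-2R^\rho}-o(1)$. Given this event, $\Sigma(t+za_n)$ has mean at most $N\beta/2$ for large $n$. Markov's inequality yields
$$\liminf\mathbb P(T_n\ge z)\ge\tfrac12e^{-2R^\rho}>0.$$

Any subsequential limit of $T_n$ is therefore unbounded above, and so nondegenerate. By (A.12) it is not Gaussian. The convergence of types theorem rules out (a).

*Step 2: (a) and (b) are equivalent.* Clearly (b) implies (a). If (a) holds, then $m\to\infty$. By (A.6), there are $\mu_n$ and $\omega_n>0$ with $\Theta_n(\mu_n+z\omega_n)\to z$ for all $z$. Monotonicity and the values $\Theta_n(0)=0$, $\Theta_n(1)=1$ force $\mu_n/\omega_n\to0$ and $(1-\mu_n)/\omega_n\to1$. Thus $\omega_n\to1$, $\mu_n\to0$ and $\Theta_n(z)\to z$. By (A.6), this is (b).

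*Step 3: (c) implies (b) under either additional condition.* Every subsequence has a further one along which $h/d\to0$ or $\liminf h/d>0$. Apply Lemma 3 and (A.6).

*Step 4: (c) is equivalent to (2.3).* Both hold when $k\to\infty$. Passing to subsequences, we may assume that $k$ is bounded and that $m$ either tends to infinity or is bounded. Put $k'=\min(k,1/2)$.

If $m\to\infty$, then $B=k/m\le k'$ for large $n$. Also $r/a_n\to\infty$, because $n_xG(r)\to\infty$. By (A.5), $h\psi(k')/a_n\ge r/a_n\to\infty$.

If $m$ is bounded, then $r=O(a_n)$ and $k'\le C\min(B,1/2)$. Lemma 1 and (A.5) give $h\psi(k')\le Cr=O(a_n)$, so (2.3) fails. $\square$

**Proof of Corollary 1.** Theorem 1 gives (b) in each case.

(i) Lemma 3(ii) gives $\sigma\sim rs/(\rho\beta)\sim\sigma_{n,0}$. Since $\mathbb EG(t+hU)=G(d)$ and $U$ is bounded, $t-d=O(h)$. By Remark 1,
$$0=\mathbb E\{G(t+hU)-G(d)\}=G'(d)\{t-d+h\,\mathbb EU+o(h)\},$$
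which is the expansion of $b_n=-t$.

(ii) By (A.4), $h^{-1}\mathbb EK((D-t)/h)\sim(\rho\beta/d)\,\mathbb E(\tau+\lambda U)_+^{\rho-1}$. Combine this with Lemma 2(i) and (A.8).

(iii) Here $\tau_n=t+h>0$, because $B>0$. If $\tau_n\ge ch$ along a subsequence, then $\beta=\mathbb EG(\tau_n-h(1-U))\ge cG(h)$, contradicting $h/d\to\infty$. So $\tau_n=o(h)$. For $u\ge0$, $u\ne1$, it follows that
$$\frac{L(t-\tau_nu)}B\to(1-u)_+^\nu,\qquad\frac{\tau_n}{hB}K\Big(\frac{\tau_nu-t}h\Big)\to\nu(1-u)_+^{\nu-1}.$$
The convergence is locally uniform, and these functions are uniformly bounded and vanish for $u>1$. By (A.4) and the identity $\nu J_{\nu-1}=(\rho+\nu)J_\nu$,
$$\beta\sim J_\nu BG(\tau_n),\quad S^2\sim J_{2\nu}B^2G(\tau_n),\quad h^{-1}\mathbb EK((D-t)/h)\sim(\rho+\nu)\beta/\tau_n.$$
Since $B=\bar H(1-\tau_n/h)$, (A.8) completes the proof. $\square$

**Proof of Corollary 2.** Passing to subsequences, assume $h/d\to\lambda\in[0,\infty]$. If $\lambda=0$, Corollary 1(i) gives $t-d=o(h)$, and shows that (1.2) is equivalent to $(d-t)/\sigma_{n,0}\to0$. Taylor's formula gives
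$$0=G'(d)(t-d)+\tfrac12G''(d)(1+o(1))\,\mathbb E(t-d+hU)^2.$$
Hence $d-t\sim(\rho-1)h^2\mathbb EU^2/(2d)$, and $(d-t)/\sigma_{n,0}\asymp\sqrt k\,h^2/d^2$. This proves the equivalence when $\lambda=0$.

If $0<\lambda<\infty$, Jensen's inequality gives $\mathbb E(1+\lambda U)_+^\rho>1$, so $t/d\to\tau<1$. If $\lambda=\infty$, then $M(0)/\beta\ge cG(h)/\beta\to\infty$, so $t<0$. In both cases $(d-t)/\sigma_{n,0}\to\infty$, while $\mathbb P(\hat t<t)\to1/2$ by (A.6). Thus (1.2) fails, as does the bandwidth condition. $\square$

**Proof of Corollary 3.** Choose $t_\pm$ with $M(t_\pm)=\beta\pm m^{1/4}s=\beta(1+o(1))$. Then $\limsup t_+\le0$. By (A.6), $t_-\le\hat t<t_+<\varphi$ with probability tending to one. On this event, $\Sigma(\hat t)=N\beta$ and
$$N\hat s_n^2+\beta^2=\frac1N\sum_{i\le N}L^2(\hat t-D_i).$$
The right side lies between its values at $t_-$ and $t_+$. By (A.2), $L(t_\pm)\le2B$ for large $n$, so
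$$\mathbb EL^2(t_\pm-D)=S^2+\beta^2+O(Bm^{1/4}s)\sim S^2.$$
Given $N\ge n_x/2$, the two bounding averages have variance at most $CB^2S^2/n_x=O(S^4/m)$. Hence $\hat s_n/s\xrightarrow{p}1$. Since $s=o(\beta)$, the two orders lie in $(0,1)$ with probability tending to one.

The coverage event is then $\{-z\hat s_n\le\beta-\Sigma(t)/N<z\hat s_n\}$. The Berry–Esseen inequality, applied to the variables $Z_i$ of Proposition 1 at $u=t$, gives $(\Sigma(t)-N\beta)/(n_xs)\xrightarrow{d}N(0,1)$. Slutsky's lemma concludes the proof. $\square$

**Proof of Theorem 2.** By passing to subsequences, assume that $h/d\to0$ or $\liminf h/d>0$. We first prove
$$|\dot M_n(z)-\dot M_n(0)|\le C|z|,\qquad|z|\le1/4.\tag{A.13}$$

In case (i), $K$ has bounded support and $\limsup t\le0$. Hence only values of $G$ below some $u_n\to0$ are involved. There, $|G''(u)|\le CG(u)/u^2$ for $u>0$. Since $\rho>1$, $G'(0+)=0$ and $G'$ is absolutely continuous across $0$. Thus $\dot M_n$ is absolutely continuous, with derivative bounded in absolute value by
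$$C\int_0^\infty u^{-2}G_n(u)\kappa_n(u-z)\,du.$$
If $h/d\to0$, this is bounded because $\kappa_n$ is a probability density supported in $[1/2,3/2]$. Otherwise, it is bounded by Lemma 2(iv), (A.3) and Potter's bound $G_n(u)\le Cu^{(1+\rho)/2}$ for $u\le1$.

In case (ii), $K$ is Lipschitz and $\bar H(y)\asymp(1-y)^\nu$ on $[-1,1]$. Also $|K'|\le C\bar H^{1-2/\nu}$ on $(-1,1)$. By (A.5) and the proof of Lemma 2(iv), $r\asymp hB^{1/\nu}$. Since $w_n\le2$ on $[-1,\infty)$, we have there, almost everywhere,
$$|\kappa_n'|\le C(r/h)^2B^{-1}B^{1-2/\nu}\le C.$$
Moreover, $\bar H((r-t)/h)=B/2$ gives $t+h\le r+ChB^{1/\nu}\le Cr$. So $\kappa_n$ vanishes on $[C,\infty)$. Since $G_n$ is uniformly bounded on compact sets, (A.13) follows.

By Lemma 3, $\dot M_n(0)\asymp1$ and $\theta\asymp m^{-1/2}$. Then (A.7) and (A.13) give
$$|\Theta_n(z)-z|\le C\theta(|z|+z^2),\qquad|z|\le1/(4\theta).$$
For $|z|\le c/\theta$ with $c$ small, the right side is at most $|z|/2$. In that range,
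$$|\Phi(\Theta_n(z))-\Phi(z)|\le C\theta(|z|+z^2)e^{-z^2/8}\le C\theta.$$
Monotonicity extends this bound to all $z$, and (A.6) gives the stated rate.

For the last assertion, let $j=\lfloor n^{1/4}\rfloor$ and $k\in\{j+1/4,j+3/4\}$. For fixed large $n$, as $h\to0$, we have $t\to d$ and
$$\mathbb P(\hat t<t)\to\mathbb P(\#\{i:D_i\le d\}>N\beta).$$
The count has law $\mathrm{Bin}(n,k/n)$. By Chebyshev's inequality, $j<N\beta<j+1$ outside an event of probability $O(n^{-1/2})$. The limits for the two values of $k$ therefore differ by
$$\int_{j+1/4}^{j+3/4}\mathbb P\{\mathrm{Bin}(n-1,u/n)=j\}\,du+O(n^{-1/2})\asymp j^{-1/2}.$$
One of them is at distance at least $cj^{-1/2}$ from $1/2$. Choose that $k$ and a sufficiently small $h=o(d)$, for which $m=k$. $\square$

**Proof of Theorem 3.** (i) Sufficiency follows from Theorem 1. If Assumption 2 fails, there are $\varepsilon>0$, $u_j\to0$ and $0<v_j=o(u_j)$ such that
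$$|G(u_j+v_j)-2G(u_j)+G(u_j-v_j)|>\varepsilon\delta_j,\qquad\delta_j=G(u_j+v_j)-G(u_j-v_j)>0.\tag{A.14}$$
By right continuity, we may increase $u_j$ slightly so that the three arguments are continuity points of $G$. Assumption 1 gives $\delta_j=o(G(u_j))$.

Take $\beta=G(u_j)$ and $n_j=\lceil\beta/(F_X(x)\delta_j^2)\rceil$, thinning the sequence so that $n_j$ increases. Then $k\to\infty$. Choose $h$ so small that (1.3) holds and $|M-G|=o(\delta_j)$ at the three points. Complete the sequences for the other $n$ subject to (1.3). By Lemma 2(i), $s\sim\delta_j$ along $(n_j)$.

If the estimator were asymptotically normal, Step 2 above would give $\Theta_n(z)\to z$, locally uniformly by monotonicity. At the points $(u_j+iv_j-t)/\sigma$, $i=-1,0,1$, we have $|\Theta_n|\le1+o(1)$, so these points stay bounded. They are equally spaced, so the second difference of $\Theta_n$ at them tends to zero. This contradicts (A.14).

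(ii) Work along a subsequence $(n_j)$ on which $h/d\to0$. Choose $\delta_j\to0$ so slowly that
$$h=o(\delta_jd),\qquad\sqrt k\,\big|G((1\pm\delta_j)d)/\beta-1\big|\to\infty.$$
Thin the subsequence so that the intervals $I_j=[(1-\delta_j)d,(1+\delta_j)d)$ have disjoint closures in $(0,\varphi)$. Set $\tilde G=1-\alpha_{n_j}$ on $I_j$ and $\tilde G=G$ elsewhere. Since $G(d-)\le\beta\le G(d)$, this is a distribution function. By Assumption 1, $\tilde G\sim G$ at $0$.

Under $\tilde G$, Assumptions 1 and 3 hold along $(n_j)$, and $s\sim\beta/\sqrt k$. As $K$ has bounded support, $\{M(d+z\delta_jd)-\beta\}/s$ tends to $-\infty$, $0$ or $+\infty$ according as $z<-1$, $|z|<1$ or $z>1$. Here $d$ keeps its value under $G$. By (A.6), $(\hat t-d)/(\delta_jd)$ converges to the uniform law on $\{-1,1\}$. Convergence of types excludes normality.

(iii) Put $p_j=1/j!$, $R_j=p_j^{-2}$, $v_2=1/2$ and $v_{j+1}=v_j/R_j$. Let $V=1-U$ place mass $p_{j-1}-p_j$ uniformly on $[v_j,v_j+v_{j+1}]$, for each $j\ge2$. Choose an increasing sequence $n=n_j$ so large that $h=R_j/(n_xv_j)\le1/j$, and take $\beta=p_jR_j/n_x$. Then $k=j!\to\infty$. For the other $n$, use any sequences with $k\to\infty$.

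Write $R=R_j$, so that $R=o(n_x)$ and $N\beta=p_j\{R+o_{\mathbb P}(\sqrt R)\}$. The variable $n_xhV$ has mass $p_j$ in $[0,2]$, mass $(j-1)p_j$ in $[R,R+1]$, and its remaining mass above $R$. Let $\mathcal N(u)=\#\{i:D_i\le u/n_x\}$. Averaging over $V$ only,
$$\Sigma\big(-h+(R+z\sqrt R)/n_x\big)=\mathbb E_V\,\mathcal N(R+z\sqrt R-n_xhV).$$
For $z<0$, this lies between $p_j\mathcal N(R+z\sqrt R-2)$ and $p_j\mathcal N(R+z\sqrt R)$. By the binomial central limit theorem, it exceeds $N\beta$ with probability tending to $\Phi(z)$. For $z>0$, it is at least
$$p_j\{\mathcal N(R-2)+(j-1)\mathcal N(z\sqrt R-1)\},$$
which exceeds $N\beta$ with probability tending to one. By (A.1), $\{n_x(\hat t+h)-R\}/\sqrt R$ converges along $(n_j)$ to $\min(Z,0)$, with $Z$ standard normal. Convergence of types again excludes normality. $\square$

## References

[1] Aragon, Y., A. Daouia and C. Thomas-Agnan (2005), Nonparametric frontier estimation: a conditional quantile-based approach, *Econometric Theory*, 21, 358–389.

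[2] Balkema, A.A. and L. de Haan (1978), Limit distributions for order statistics, I and II, *Theory of Probability and its Applications*, 23, 77–92 and 341–358.

[3] Bingham, N.H., C.M. Goldie and J.L. Teugels (1987), *Regular Variation*, Cambridge University Press.

[4] Bobkov, S. (1996), Extremal properties of half-spaces for log-concave distributions, *Annals of Probability*, 24, 35–48.

[5] Cazals, C., J.-P. Florens and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[6] Daouia, A., J.-P. Florens and L. Simar (2010), Frontier estimation and extreme value theory, *Bernoulli*, 16, 1039–1063.

[7] Daouia, A., L. Gardes and S. Girard (2009), Large sample approximation of the distribution for smooth monotone frontier estimators, preprint.

[8] Daouia, A., L. Gardes and S. Girard (2012), Nadaraya's estimates for large quantiles and free disposal support curves, in *Exploring Research Frontiers in Contemporary Statistics and Econometrics*, Physica-Verlag, 1–22.

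[9] Gardiner, F.P. and D.P. Sullivan (1992), Symmetric structures on a closed curve, *American Journal of Mathematics*, 114, 683–736.

[10] Girard, S., A. Guillou and G. Stupfler (2012), Estimating an endpoint with high-order moments, *Test*, 21, 697–729.

[11] Martins-Filho, C. and F. Yao (2008), A smooth nonparametric conditional quantile frontier estimator, *Journal of Econometrics*, 143, 317–333.

[12] Ralescu, S.S. and S. Sun (1993), Necessary and sufficient conditions for the asymptotic normality of perturbed sample quantiles, *Journal of Statistical Planning and Inference*, 35, 55–64.

[13] Reiss, R.-D. (1974), On the accuracy of the normal approximation for quantiles, *Annals of Probability*, 2, 741–744.

[14] Woodruff, R.S. (1952), Confidence intervals for medians and other position measures, *Journal of the American Statistical Association*, 47, 635–646.
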